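# The Age of Updates in Relay Lines with Stationary Vacations: Exact Law and Optimal Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper, we study status updates that cross a line of First-Come-First-Served (FCFS) nodes with infinite buffers, whose servers go on vacation. The source, the packet sizes and the vacation schedule are only assumed to be stationary and mutually independent. We express the exact law of the age as that of a supremum of affine functions of the mean inter-generation time $1/\lambda$. Consequently, the average age is convex in $1/\lambda$, and so is every increasing convex age penalty. For Poisson sources, and for renewal sources with a positive density, the optimal rate is unique whenever the penalty is finite at some rate. Up to affine maps, $1/\lambda$ is the only change of variable that always yields convexity. For a single node with a Poisson source and i.i.d. packet sizes, we also give a matrix closed form for the age under any finite-phase Markovian schedule with general vacation durations. Its scalar case corrects the formula of Maatouk, Assaad and Ephremides.

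## I. INTRODUCTION

The Age of Information (AoI) measures how old the freshest update available at a monitor is. In an FCFS queue, rare updates leave the monitor uninformed, while frequent ones grow stale in the buffer [1]. Two questions therefore arise for any such system: what is the age, and which generation rate minimizes it?

In [2], both questions were considered for a node that interrupts its own stream in order to relay another one. The source is Poisson, and the service times, vacation timers and vacation durations are exponential. A closed form of the average age was proposed [2, Prop. 1], and uniqueness of the optimal rate was argued from its convexity in the rate, with part of the verification omitted [2, Prop. 2]. For the same system, the average peak age and a lower bound on the average age were given in [3].

Many other models have since been treated one at a time. The age distribution of single-server queues without vacations was obtained in [4]. Vacations or on-off service were studied for small buffers in [5], [6]. Breakdowns occurring at a constant rate were considered in [7] for M/G/1 queues and in [8] for tandems. As for the optimization, the recent learning algorithm of [9] assumes a unique optimal rate. There, the assumption is checked through convexity for the M/GI/1 queue, with or without background traffic.

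For more general service, network calculus provides bounds. In [10], tail bounds were derived for periodic sources over one and two hops. In [11], which is the closest work to our Theorem 1, the age under time-varying service was bounded through an implicit min-plus inequality. To our knowledge, uniqueness of the optimal rate has not been established for general vacations, even on one hop.

In the present work, we address both questions without any Markov or renewal assumption on the servers. Under the stationarity and independence assumptions of Section II, we obtain the exact law of the age over any number of hops (Theorem 1). We deduce convexity in $1/\lambda$ and, for renewal sources with a positive density, uniqueness of the optimal rate when the age is finite at some rate (Theorem 2). The variable matters: we show that convexity in $\lambda$, the route taken in [2] and [9], is false in general (Proposition 1). For one node with a Poisson source and i.i.d. sizes, we then evaluate the law for finite-phase Markovian schedules (Proposition 2). This also reveals an error in [2, Prop. 1], which we correct.

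Several of our tools are borrowed. The steady state is that of Loynes [12], and the max-plus unfolding of a tandem is standard [13]. Tracking the first packet generated after a given instant is used in [10]. Proving convexity on a suitable coupling is the method of [14], and the matrix Pollaczek–Khinchine formula is due to Neuts [15]. The additional step is to measure service backward from a deadline, which separates the generation rate from the vacations.

Section II sets up the model and Section III states the results. Section IV evaluates the formulas on examples, and Section V concludes. The proofs are in the appendices.

## II. SYSTEM MODEL

A source sends updates to a monitor through nodes $1,\dots,H$ in series. Each node is an FCFS queue with an infinite buffer. The system has three inputs, which are mutually independent.

- **Source.** Let $\dots<\xi_0\le 0<\xi_1<\dots$ be a stationary point process of unit intensity. Packet $j$ is generated at $t_j=\theta\xi_j$, where $\theta=1/\lambda$ and $\lambda$ is the generation rate.
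- **Sizes.** Packet $j$ requires $G_j^h\in(0,\infty)$ units of work at node $h$. The sequence of vectors $(G_j^1,\dots,G_j^H)$ is stationary in $j$.
- **Schedule.** Node $h$ offers the speed $r_h(t)\ge0$, which is zero during vacations. The process $(r_1,\dots,r_H)$ is stationary. Each $r_h$ is locally integrable and has an infinite integral over every half-line.

As in [2], the schedule runs whether or not packets are waiting, and an interrupted transmission is resumed. Vacations may be periodic, heavy-tailed, or correlated over time and across nodes. The model of [2] has $H=1$, a Poisson source, exponential sizes of mean $1/\mu$, and a speed that is $1$ and $0$ for exponential times of rates $s$ and $w$ respectively.

If node $h$ starts packet $j$ at time $t$, it finishes at $\Phi_j^h(t)=\min\{t':\int_t^{t'}r_h\ge G_j^h\}$. The departure times therefore obey

$$D_j^h=\Phi_j^h\big(\max(D_j^{h-1},D_{j-1}^h)\big),\qquad D_j^0=t_j. \tag{1}$$

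To define the steady state, we start the line empty with packet $n$ and let $n\to-\infty$. Then $D_j^H$ increases to a delivery time $D_j\le\infty$. The age is

$$\Delta(t)=t-\max\{t_j: D_j\le t\}, \tag{2}$$

and it is infinite if no packet has been delivered. This process is stationary, and we write $\bar\Delta=\mathbb E\Delta(0)$. When the inputs are jointly ergodic, $\bar\Delta$ is also the time average of the age.

## III. AGE CALCULATION

For $k\ge0$, define the *lead time* $L_k$ as the least $\ell$ with the following property: if packets $-k,\dots,0$ are all placed in an otherwise empty line at time $-\ell$, they are all delivered by time $0$. The lead times involve neither the source nor its rate.

**Theorem 1.** *In the system of Section II, for every $\theta>0$, the age $\Delta(0)$ has the same law on $[0,\infty]$ as*

$$X(\theta)=\sup_{k\ge0}\,\big(L_k+\theta\,\xi_{1-k}\big). \tag{3}$$

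*Proof:* See Appendix A. ∎

The term $k=0$ increases with $\theta$ and accounts for waiting for a fresh update. The other terms decrease with $\theta$ and account for congestion. The identity holds only in law: on a sample path of the actual system, a small change of $\theta$ can move a packet across a vacation and make the age jump. The variable $X(\theta)$, on the other hand, is convex in $\theta$ on every sample path.

**Theorem 2.** *In the system of Section II, let $\varphi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\varphi(\infty)=\infty$. Let $J(\theta)=\mathbb E\varphi(\Delta(0))$, and suppose that $J$ is finite for some $\theta$.*

*1) $J$ is convex on $(0,\infty)$, and its minimizers form a nonempty compact interval.*

*2) If the source is a renewal process whose inter-generation density is positive on $(0,\infty)$, then $J$ is strictly convex where it is finite. In particular, there is a unique optimal rate $\lambda^*$.*

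*Proof:* See Appendix B. ∎

Thus, the age cannot have a finite local minimum that is not global, however irregular the vacations are. The finiteness assumption is needed because $X\ge L_0$, and heavy-tailed vacations can make $\mathbb EL_0$ infinite. We next show that $1/\lambda$ cannot be replaced by another variable.

**Proposition 1.** *Consider single-node systems with a Poisson source, i.i.d. exponential sizes, and either periodic vacations or none. Let $\eta$ be continuous and strictly monotone on $(0,\infty)$. If, in all these systems, $\bar\Delta$ is a convex function of $\eta(\lambda)$ where it is finite, then $\eta$ is an affine function of $1/\lambda$. In particular, convexity in $\lambda$ and convexity in $\log\lambda$ both fail in general.*

*Proof:* See Appendix C. ∎

### A. Application 1: A relay with a Markovian schedule

Let $H=1$, let the source be Poisson, and let the sizes be i.i.d. copies of a variable $G$ with finite mean. The server has $d$ working phases, and in phase $i$ it has speed $c_i>0$. At rate $q_{ij}$ (where $j=i$ is allowed), it leaves for a vacation of independent duration $V_{ij}\ge0$, after which it enters phase $j$. We assume that $(q_{ij})$ is irreducible and that $\mathbb EV_{ij}<\infty$. This covers phase-type timers, correlated vacation lengths, the cyclic relaying of several streams, and finite-state fading channels.

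With $q_i=\sum_jq_{ij}$, define the $d\times d$ matrices

$$F_{ij}(z)=\frac{q_{ij}\,\mathbb Ee^{-zV_{ij}}-\delta_{ij}(q_i+z)}{c_i},\qquad B(z)=\mathbb E\,e^{GF(z)}. \tag{4}$$

Let $\pi$ be the stationary vector of the generator $F(0)$. The mean time needed per unit of work is $m=-\pi F'(0)\mathbf 1$, and the load is $\rho=\lambda m\,\mathbb EG$.

Define the matrices $A_n$ by $\sum_{n\ge0}A_nx^n=B(\lambda-\lambda x)$. Let $Q$ be the minimal nonnegative solution of $Q=\sum_nA_nQ^n$. For $\rho<1$, the matrix $Q$ is positive and stochastic, and we denote its stationary vector by $g$. Finally, set

$$u(z)=(1-\rho)\,z\,g\,\big[(z-\lambda)I+\lambda B(z)\big]^{-1},\qquad f(z)=-\frac{F(z)\mathbf 1}{mz}. \tag{5}$$

These are extended by continuity to $z=0$ and to the isolated points at which the inverse does not exist.

**Proposition 2.** *In this setting, if $\rho<1$, then for $z>0$*

$$\mathbb Ee^{-z\Delta(0)}=\Big[u(z)-\frac{z}{z+\lambda}\,u(z+\lambda)\Big]B(z)f(z). \tag{6}$$

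*The average age, which may be infinite, is*

$$\bar\Delta=-\frac{d}{dz}\big[u(z)B(z)f(z)\big]_{z=0^+}+\frac1\lambda\,u(\lambda)B(0)f(0). \tag{7}$$

*Proof:* See Appendix D. ∎

With one phase and no vacations, (6) reduces to the M/GI/1 formula of [4].

### B. Application 2: A relay with an exponential timer

We now return to the system of [2], which has $d=1$.

**Corollary 1.** *In the model of [2], let $m=1+s/w$ and $\rho=\lambda m/\mu<1$. Then*

$$\bar\Delta=\frac1\lambda+\frac{s}{w(s+w)}+\frac{\lambda}{1-\rho}\Big(\frac{m^2}{\mu^2}+\frac{s}{\mu w^2}\Big)+\frac{(1-\rho)(\lambda+w+s)}{\mu(\lambda+w)}. \tag{8}$$

*Proof:* Here $g=1$, $f(z)=(1+\frac{s}{w+z})/m$ and $1/B(z)=1+\frac z\mu(1+\frac s{w+z})$. Hence $B(z)=1-\frac m\mu z+\beta z^2+O(z^3)$, with $\beta=\frac{m^2}{\mu^2}+\frac s{\mu w^2}$. It follows that $-u'(0)=\frac{\lambda\beta}{1-\rho}$, $-f'(0)=\frac s{w(s+w)}$ and $u(\lambda)=\frac{1-\rho}{B(\lambda)}$. Substituting in (7) gives (8). ∎

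Expression (8) differs from [2, eq. (11)], as Section IV shows. The reason is that [2, eq. (36)] treats a packet's inter-arrival time as independent of the event that it finds an empty queue and an absent server. In fact, this event favors long inter-arrival times. The uniqueness asserted in [2, Prop. 2] remains true, by Theorem 2.

It was also observed numerically in [2] that the optimal rate falls as vacations become more frequent. We prove this for general sizes and vacation durations.

**Proposition 3.** *Consider one node of unit speed, with an exponential timer of rate $s$ and i.i.d. vacations of a fixed law with finite mean. Let the sizes be stationary and the source be as in part 2 of Theorem 2. Then the rate minimizing $\bar\Delta$ is nonincreasing in $s$, over all $s$ for which $\bar\Delta$ is finite at some rate.*

*Proof:* See Appendix E. ∎

## IV. NUMERICAL RESULTS

The values below are evaluations of the formulas. We first take the model of [2] with $\mu=s=w=1$, so that the server is away half of the time.

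| $\lambda$ | 0.10 | 0.25 | 0.40 |
|---|---|---|---|
| Average age (8) | 12.65 | 7.90 | 13.34 |
| [2, eq. (11)] | 12.55 | 7.77 | 13.27 |

The earlier expression underestimates the age at each of these rates. At $\lambda=1/4$, both entries are exact.

We next keep $\lambda=1/4$ and replace the exponential timer by an Erlang-2 timer of the same mean. This corresponds to $d=2$, $c_1=c_2=1$, $q_{12}=q_{21}=2$, $V_{12}=0$ and $V_{21}$ exponential of mean $1$. We find $g\approx(0.4772,0.5228)$, and (7) gives $\bar\Delta\approx4.773+2.924\approx7.70$. In this example, the more regular timer lowers the age without changing the time devoted to relaying.

## V. CONCLUSION

We have obtained the law of the age in an FCFS line with stationary vacations that are independent of the source and of the packet sizes. This law makes the age convex in $1/\lambda$. For renewal sources with a positive density, it yields a unique optimal rate whenever the age is finite at some rate. For one node with a Poisson source, i.i.d. sizes and a Markovian schedule, it can be evaluated in matrix closed form. Vacations that react to the backlog, and closed forms for several hops, are not covered and are left for future work.

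## APPENDIX A
### PROOF OF THEOREM 1

*1) Unfolding the recursion.* For $i\le j$, let $\Psi^h_{i,j}(t)$ be the time at which packet $j$ leaves node $h$ when packets $i,\dots,j$ are all placed in the empty line at time $t$. These times obey (1), with $\Psi^0_{i,j}(t)=t$ and $\Psi^h_{i,i-1}=-\infty$. In the system started with packet $n$, we have

$$D_j^h=\max_{n\le i\le j}\Psi^h_{i,j}(t_i).$$

Indeed, this holds for $h=0$ because the $t_i$ increase. It extends to all $(j,h)$ by induction through (1), because the nondecreasing map $\Phi_j^h$ commutes with finite maxima. Letting $n\to-\infty$ and writing $\Psi=\Psi^H$, we get

$$D_j=\sup_{k\ge0}\Psi_{j-k,j}(t_{j-k}). \tag{9}$$

*2) Passing to lead times.* Each $\Phi_j^h$ is nondecreasing and left-continuous, satisfies $\Phi_j^h(t)>t$, and tends to $-\infty$ as $t\to-\infty$. Compositions and finite maxima preserve these properties, so $\Psi_{i,j}$ has them too. Hence there is an $L_{i,j}\in(0,\infty)$ such that

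$$\Psi_{i,j}(t)\le0\iff t\le-L_{i,j}. \tag{10}$$

By definition, $L_k=L_{-k,0}$. The sizes are stationary and independent of the schedule. Therefore, for each fixed $j$, the sequence $(L_{j-k,j})_{k\ge0}$ has the law of $(L_k)_{k\ge0}$.

*3) The distribution function.* Fix $x\ge0$. Almost surely, no packet is generated at time $-x$. Let $j$ be the first packet generated after $-x$. Since deliveries occur in order, $\Delta(0)\le x$ if and only if $D_j\le0$. By (9) and (10), this is the event

$$\sup_{k\ge0}\big(L_{j-k,j}+(t_{j-k}+x)\big)\le x. \tag{11}$$

The index $j$ is a function of the source alone. Conditionally on the source, $(L_{j-k,j})_{k\ge0}$ thus has the law of $(L_k)_{k\ge0}$. By stationarity of the source, $(t_{j-k}+x)_{k\ge0}$ has the law of $(\theta\xi_{1-k})_{k\ge0}$. The probability of (11) is therefore $P(X(\theta)\le x)$. Since $x$ is arbitrary, the theorem follows. ∎

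## APPENDIX B
### PROOF OF THEOREM 2

*1) Convexity and existence.* By Theorem 1, $J(\theta)=\mathbb E\varphi(X(\theta))$. As a supremum of affine functions, $X$ is convex and lower semicontinuous in $\theta$, and so is $\varphi\circ X$. Hence $J$ is convex, and it is lower semicontinuous by Fatou's lemma.

As $\theta\to\infty$, we have $X(\theta)\ge\theta\xi_1\to\infty$. As $\theta\to0$, we have $\liminf X(\theta)\ge L_k$ for every $k$. Moreover,

$$\int_{-L_k}^0r_1\ge G^1_{-k}+\dots+G^1_0.$$

The right side diverges almost surely, being the partial sum of a positive stationary sequence, so $L_k\to\infty$. Fatou's lemma now gives $J(\theta)\to\infty$ at both ends of $(0,\infty)$. Part 1 follows.

*2) Strict convexity.* We first show that $L_1>L_0$. Place packets $-1$ and $0$ in the line at time $-L_0$. Packet $0$ then starts strictly after $-L_0$, so by (10) it would miss the deadline even if it were alone from then on.

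Now write

$$X(\theta)=L_0+\max\big(\theta\xi_1,M(\theta)\big),\qquad M(\theta)=\sup_{k\ge1}\big(L_k-L_0+\theta\xi_{1-k}\big).$$

Let $\theta_1<\theta_2$ be points at which $J$ is finite. Then $M(\theta_1)<\infty$ almost surely. Since $\xi_{1-k}\le\xi_0<0$ for $k\ge1$, the function $M$ is finite and strictly decreasing on $[\theta_1,\infty)$. Being convex, it is continuous at $\theta_2$.

The variable $-\xi_0$ has a positive density and is independent of the lead times. As $M(\theta_1)\ge L_1-L_0+\theta_1\xi_0$, we obtain $P(M(\theta_1)>0)>0$. On this event,

$$M(\theta_2)^+/\theta_2<M(\theta_1)/\theta_1 .$$

Let $f_A$ be the inter-generation density of $\xi$. Given the lead times and $(\xi_j)_{j\le0}$, the variable $\xi_1$ has a density proportional to $f_A(x-\xi_0)$ on $x>0$, which is positive. Hence, with positive probability,

$$M(\theta_2)^+/\theta_2<\xi_1<M(\theta_1)/\theta_1. \tag{12}$$

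Under (12), $X(\theta)<X(\theta_1)$ for $\theta$ slightly above $\theta_1$, and $X(\theta)<X(\theta_2)$ for $\theta$ slightly below $\theta_2$. The convex function $\varphi\circ X$ is then not monotone on $[\theta_1,\theta_2]$, so it is not affine there. It consequently lies strictly below its chord at every interior point. On the complement of (12), it lies weakly below its chord. Taking expectations proves strict convexity, and uniqueness follows from part 1. ∎

## APPENDIX C
### PROOF OF PROPOSITION 1

Without vacations, the system is an M/M/1 queue, and (8) with $s=0$ gives $\bar\Delta\to\theta$ as $\mu\to\infty$. Convexity passes to pointwise limits, so $\theta$ is a convex function of $\eta$. It remains to show that $-\theta$ is one as well.

Fix $0<\theta_1<\theta_2$, and choose $0<a<1/\theta_2$ and $b>2/\theta_1$. The $n$-th system has unit speed when it works, and exponential sizes of mean $1/n$. Its schedule repeats the following cycle, with a uniform random shift: a working window of length $a$, a vacation of length $n$, a window of length $b$, and another vacation of length $n$. We claim that

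$$\bar\Delta/n\to1-a\theta/2\qquad\text{for }\theta\in[\theta_1,\theta_2]. \tag{13}$$

Write $G_{-k}+\dots+G_0=\sigma_k/n$, where $\sigma_k$ is a sum of $k+1$ unit exponentials. Let $nU$ be the elapsed part of the vacation in progress at time $0$, with $U=0$ if there is none. Let $\nu(y)$ be the number of further vacations crossed while collecting $y$ units of work backward from time $0$. Then

$$L_k/n=U+\sigma_k/n^2+\nu(\sigma_k/n).$$

Take $\theta'<\theta$ with $\theta'b>2$. There are three cases, and in each of them $\nu(y)\le\theta'y+\kappa$ for all $y$, with $\kappa$ as follows.

- Time $0$ is in the vacation after the window of length $a$. Then $\nu$ jumps by one at $a,\ a+b,\ 2a+b,\dots$, and we can take $\kappa=1-\theta'a$.
- Time $0$ is in the other vacation. Then $\nu$ jumps by one at $b,\ a+b,\ a+2b,\dots$, and we can take $\kappa=0$.
- Time $0$ is in a window, and we can take $\kappa=2$.

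The first two cases have probabilities tending to $1/2$, and in both of them $U$ is uniform on $(0,1)$. The third has probability $O(1/n)$.

Fix $\theta''\in(\theta',\theta)$. For large $n$, (3) gives

$$X(\theta)/n\le U+\kappa+\frac1n\sup_{k\ge0}\big(\theta''\sigma_k+\theta\xi_{1-k}\big).$$

The law of this supremum does not depend on $n$. Its mean is finite, because it involves a random walk with negative drift and exponentially tailed steps. Letting $n\to\infty$ and then $\theta'\uparrow\theta$, we get $\limsup\bar\Delta/n\le\frac12+\frac12(1-\theta a)$.

For the lower bound, fix $y>a$. In the first case, keep only the term $k=\lceil ny\rceil$ of (3). The conditional mean of $X/n$ is then at least

$$\tfrac12+P(\sigma_k>na)-\theta k/n\ \longrightarrow\ \tfrac12+1-\theta y .$$

In the second case, the term $k=0$ gives at least $1/2$. Letting $y\downarrow a$ completes the proof of (13).

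By (13), $-\theta$ is a convex function of $\eta$ over $[\theta_1,\theta_2]$. Hence $\theta$ is affine in $\eta$ over every such interval, and therefore everywhere. ∎

## APPENDIX D
### PROOF OF PROPOSITION 2

Let $\Pi=\operatorname{diag}(\pi)$, and write $\hat C=\Pi^{-1}C^{\mathsf T}\Pi$ for any matrix $C$.

*1) The lead times.* As functions of the work offered, the phase and the elapsed time form a Markov additive process with matrix exponent $F$. That is, $(e^{yF(z)})_{ij}$ is the transform of the time taken to offer $y$ units of work, starting in phase $i$ and ending in phase $j$. Its stationary time reversal is Markov additive with exponent $\hat F$ [16, Ch. XI].

At time $0$, the server works in phase $i$ with probability $\pi_i/(mc_i)$. It is in a vacation from $i$ to $j$ that began $t$ time units earlier with density $\pi_iq_{ij}P(V_{ij}>t)/(mc_i)$. Let $R$ be the elapsed vacation time, taken as zero if the server is working. Integrating over $t$ and using (4),

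$$\mathbb E\big[e^{-zR};\ \text{last working phase}=i\big]=\pi_if_i(z).$$

The earlier part of the schedule follows the reversed process, started from that phase. Let $I_k$ be the phase at time $-L_k$. Since the sizes are i.i.d., $(L_k,I_k)_{k\ge0}$ is a Markov renewal process with kernel transform $\hat B(z)$, and

$$\mathbb E[e^{-zL_0};I_0=i]=\sum_l\pi_lf_l(z)\hat B_{li}(z)=\pi_i\big(B(z)f(z)\big)_i. \tag{14}$$

*2) Reduction to a maximum.* Put $\tau_0=0$ and $\tau_k=-t_{1-k}$ for $k\ge1$. The latter form a Poisson process of rate $\lambda$, independent of the exponential variable $t_1$. Theorem 1 reads

$$X=L_0+\max(t_1,W),\qquad W=\sup_{k\ge0}(L_k-L_0-\tau_k).$$

The variable $W$ is finite because $\rho<1$, and it is independent of $L_0$ given $I_0$. Integrating over $t_1$, we have

$$\mathbb E\big[e^{-z\max(t_1,W)}\mid W\big]=e^{-zW}-\frac z{z+\lambda}e^{-(z+\lambda)W},$$

$$\mathbb E\big[\max(t_1,W)\mid W\big]=W+\frac{e^{-\lambda W}}\lambda.$$

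Together with (14), these give (6) and (7), provided that the row vector $\tilde u_i(z)=\pi_i\mathbb E[e^{-zW}\mid I_0=i]$ equals $u(z)$. The next two steps prove this by the classical argument for M/G/1-type queues [15].

*3) The Lindley equation.* We have $W=(L_1-L_0+W'-\tau_1)^+$. Here, given $I_1=j$, the variable $W'$ is independent of $(L_1-L_0,\tau_1)$ and has the law of $W$ given $I_0=j$. For $y\ge0$,

$$(\lambda-z)\,\mathbb Ee^{-z(y-\tau_1)^+}=\lambda e^{-zy}-ze^{-\lambda y}.$$

We apply this with $y=L_1-L_0+W'$ and note that $e^{-\lambda y}=P(\tau_1\ge y)$. Multiplying by $\pi_i$ and passing from $\hat B$ to $B$, we obtain

$$\tilde u(z)\big[(z-\lambda)I+\lambda B(z)\big]=z\,p,\qquad p_i=\pi_iP(W=0\mid I_0=i). \tag{15}$$

The determinant of the matrix in (15) is analytic for $\operatorname{Re}z>0$. It is nonzero for $z>2\lambda$, since $B(z)$ is substochastic, so its zeros are isolated. As $\tilde u$ is continuous, it only remains to prove that $p=(1-\rho)g$.

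*4) The boundary vector.* Let $N_k$ be the number of points $\tau_l$ in $(L_{k-1}-L_0,\,L_k-L_0]$. The pairs $(N_k,I_k)$ have the kernel $(\hat A_n)$. Up to a null set, $W=0$ if and only if $N_1+\dots+N_l<l$ for all $l\ge1$. Therefore $p_i=\lim_kp_i^{(k)}$, where $p_i^{(k)}$ is the sum of the terms

$$\pi_{i_0}\hat A_{n_1}(i_0,i_1)\cdots\hat A_{n_k}(i_{k-1},i_k)=\pi_{i_k}A_{n_k}(i_k,i_{k-1})\cdots A_{n_1}(i_1,i_0)$$

over all paths with $i_0=i$ and $n_1+\dots+n_l<l$ for every $l\le k$.

Consider the Markov random walk $Z$ that starts at $0$ with phase law $\pi$, and makes a step of size $n-1$ with kernel $A_n$. The right side above shows that $p_i^{(k)}$ is the probability that $Z$ reaches a strict new minimum at step $k$ and is then in phase $i$.

The drift of $Z$ is $\rho-1<0$, and it moves down by at most one per step. Its number of strict minima up to step $k$ is thus $-\min_{l\le k}Z_l$, which is almost surely asymptotic to $(1-\rho)k$. The phases at these minima form a Markov chain whose transition matrix is the one-level first-passage matrix. That matrix is the minimal nonnegative solution $Q$ of $Q=\sum_nA_nQ^n$ [15, Ch. 2]. It is stochastic because $Z\to-\infty$, and positive because $Q\ge A_0=B(\lambda)>0$.

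By the ergodic theorem, the fraction of steps that are strict minima in phase $i$ tends almost surely to $(1-\rho)g_i$. By bounded convergence, the Cesàro limit of $p_i^{(k)}$ is $(1-\rho)g_i$. Hence $p=(1-\rho)g$, which completes the proof. ∎

## APPENDIX E
### PROOF OF PROPOSITION 3

We use the lattice argument of [17]. Let $s<s'$, and mark with a prime the quantities that correspond to $s'$.

Backward from time $0$, vacations occur along the work axis as a Poisson process of rate $s$ with i.i.d. durations. We obtain those of the second system by superposing an independent such process of rate $s'-s$, and we use the same sizes and source in both systems. The vacations in progress at time $0$ add to $L_k$ and $L'_k$ amounts that do not depend on $k$. Hence $L'_k-L_k$ is nondecreasing in $k$.

Put $e_k=\xi_{1-k}$, which decreases in $k$, and let $\theta_1<\theta_2$. For $k,l\ge0$, consider

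$$S=(L_k+\theta_1e_k)+(L'_l+\theta_2e_l).$$

- If $k\ge l$, then $L_k+L'_l\le L'_k+L_l$, so $S\le(L'_k+\theta_1e_k)+(L_l+\theta_2e_l)$.
- If $k<l$, then $(\theta_2-\theta_1)(e_k-e_l)\ge0$, so $S\le(L'_l+\theta_1e_l)+(L_k+\theta_2e_k)$.

In both cases, $S\le X'(\theta_1)+X(\theta_2)$. Taking the supremum over $k$ and $l$, and then expectations, Theorem 1 gives

$$\bar\Delta(\theta_1)+\bar\Delta'(\theta_2)\le\bar\Delta'(\theta_1)+\bar\Delta(\theta_2). \tag{16}$$

Suppose that $\theta_1$ minimized $\bar\Delta'$ and $\theta_2$ minimized $\bar\Delta$. The right side of (16) would then be finite. By the uniqueness in Theorem 2, it would also be strictly smaller than the left side, which is a contradiction. The optimal $\theta$ is therefore nondecreasing in $s$, and the optimal rate is nonincreasing. ∎
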